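# A Logarithmic Robustness Margin for Fully Distributed Primal–Dual Dynamics for GNEPs Without Multiplier Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a Generalized Nash Equilibrium Problem (GNEP) can seek an equilibrium while keeping their multipliers private. For shared linear inequalities, Yin proved convergence of such dynamics with quadratic costs, independent constraints and exact information, under an activity condition on the limit. We prove convergence from every initialization for all strongly monotone Lipschitz games with feasible linear constraints, even when the agents act on outdated and mutually inconsistent information. The tolerated relative error is of order $1/\log\kappa$, where $\kappa$ measures the conditioning of the constraint matrix. This cannot be improved to $1/(\log\kappa)^{1-\epsilon}$. Time-varying delays and constant step sizes are covered as special cases.

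## I. Introduction

In a GNEP, agents minimize individual costs subject to constraints that they share. Most distributed methods make the agents agree on the multipliers of these constraints. In the dynamics of Yin [1], each agent instead integrates its own multipliers, and only decisions are exchanged. Theorem 1 of [1] gives convergence to a Generalized Nash Equilibrium (GNE) of a strongly monotone quadratic game whose constraint matrix has full row rank. It assumes that the limiting multiplier differences admit an equilibrium at which every constraint is active.

That proof rests on the monotonicity of the multiplier differences, which holds because all agents see the same constraint values at the same instant. Unequal delays, however small, can destroy this property, and there is no consensus term to repair the resulting disagreement.

We show that the dynamics converge nevertheless. Theorem 1 below removes the activity condition, the rank condition and the restriction to quadratic costs. Its main content is a bound on the distance traveled by the agents in terms of their accumulated errors, with a gain that is only *logarithmic* in the conditioning of the constraints. This yields a delay margin and a step size that do not depend on the initialization or on the right-hand side of the constraints. Theorem 2 shows that the exponent of the logarithm in Theorem 1 is optimal.

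### A. Literature Review

GNEPs are surveyed in [4]. Methods that exchange multipliers compute variational GNEs [5]. They have been extended to delayed information [6], and to constant-step iterations with partial decision information [7]. Without multiplier exchange, Yin, Hong and Elia [2] treat shared equalities, including two discretizations that use exact information. Shared inequalities with quadratic costs are studied in [1] and in the thesis [3]. For a different primal–dual scheme, [8] shows that letting agents hold different dual values can prevent convergence.

From [1] we take the algorithm, the view of the multiplier differences as an input, and the use of a cross term in the Lyapunov function. Bounding the effect of a delay by recent increments is classical [9]. Lemma 5 is modeled on the smoothing estimates for convex gradient flows [10], [11], although our system is not a gradient flow. Lemma 6 uses a Calderón–Zygmund argument [12] with Lipschitz truncation [13]. Path length bounds of order $\sqrt{\log\kappa}$ for unforced quadratic gradient flows, and examples with geometric spectra, appear in [14]. Our lower bound combines such a spectrum with a classical Toeplitz matrix whose symbol has a jump [15].

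## II. Preliminaries

### A. Notation

Vector norms are Euclidean, and inequalities between vectors hold componentwise. For a vector $q$ and an index set $I$, the vector $q_I$ is $q$ with its entries outside $I$ set to zero. Lebesgue measure is written $|\cdot|$. For $\lambda\ge0$, the quantity $[\phi]^+_\lambda$ equals $\phi$ if $\lambda>0$ and $\max\{\phi,0\}$ if $\lambda=0$. It acts componentwise on vectors. A prime marks a second trajectory, never a derivative.

### B. Problem Formulation

There are $N$ agents with decisions $z_v\in\mathbb R^{n_v}$, stacked in $z\in\mathbb R^n$. The shared constraints are $g(z)=Az-b\le0$, where $A\in\mathbb R^{p\times n}$ has nonzero rows $a^i$. Let $a_v^i$ be the block of $a^i$ that multiplies $z_v$. Agent $v$ senses a set $S_v$ of rows. As in the stacked dynamics of [1], $S_v$ contains every $i$ with $a_v^i\neq0$. Agent $v$ solves
$$\min_{z_v}\ f_v(z_v,z_{-v})\quad\text{subject to}\quad g^i(z)\le0,\ \ i\in S_v .$$
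The pseudo-gradient $F$ has blocks $F_v=\nabla_{z_v}f_v$.

**Assumption 1.** The set $\Omega=\{z: Az\le b\}$ is nonempty. The map $F$ is $L$-Lipschitz, and for some $\delta>0$ it satisfies $(z-z')^\top(F(z)-F(z'))\ge\delta\|z-z'\|^2$ for all $z,z'$.

This assumption is in force throughout. Set
$$\nu:=\sum_{v,i}\|a_v^i\|\,\|a^i\|,\qquad K:=\max\{2,\,L,\,1/\delta,\,\nu\}.$$
Note that $\|A\|^2\le\sum_i\|a^i\|^2\le\nu$. **The letter $C$ denotes a constant of the form $K^j$, where $j$ is an absolute constant that may change from line to line.**

The conditioning of $A$ enters only through the following quantity, which is similar in spirit to Hoffman's constant [16].

**Definition 1.** A number $\kappa\ge2$ is a *condition bound* for $A$ if, for each $\mathbf s\in\mathbb R^p_{\ge0}$, there is $c\in\mathbb R^p_{\ge0}$ such that
$$\|q\|+c^\top q\le\kappa\|A^\top q\|\tag{1}$$
for all $q=(A\xi-\mathbf s)_I$ with $\xi\in\mathbb R^n$ and $I\subseteq\{1,\dots,p\}$.

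**Lemma 1.** *Every $A$ has a condition bound. If $\operatorname{rank}A=p$, then $\max\{2,1/\sigma_{\min}(A)\}$ is one. If $A$ is rational, there is one whose logarithm is polynomial in the bit size of $A$.*

*Proof.* For full row rank, take $c=0$.

In general, let $P_I$ be the orthogonal projection onto $\{k: k=k_I,\ A^\top k=0\}$. Consider the linear forms $\mathbf s_i$ and $(P_I\mathbf s)_i$, for all $i$ and $I$. They have finitely many sign patterns on $\mathbb R^p_{\ge0}$. For each pattern, fix a vector $c$ with that pattern, scaled so that all its nonzero forms have modulus at least one. If $\mathbf s$ has the pattern of $c$, then $c\ge0$ and
$$c^\top P_I\mathbf s=(P_Ic)^\top P_I\mathbf s\ge\|P_I\mathbf s\|.$$
Let $\sigma$ be the least nonzero singular value among the row submatrices of $A$. For $q=(A\xi-\mathbf s)_I$, we have $P_Iq=-P_I\mathbf s$ and $\|q-P_Iq\|\le\|A^\top q\|/\sigma$. Hence
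$$\|q\|+c^\top q\le(1+\|c\|)\|A^\top q\|/\sigma .$$
Taking the maximum over the finitely many $c$ gives (1).

For rational $A$, the bit size of each $P_I$ is polynomially bounded. So is $\log(1/\sigma)$, because $\sigma^2$ is a nonzero eigenvalue of a rational Gram matrix. The conditions on $c$ form a feasible linear system in $p$ variables whose inequalities each have size at most some polynomially bounded $\varphi$. Such a system has a solution of size at most $4p^2\varphi$ [17, Thm. 10.2]. ∎

We fix a condition bound $\kappa$ from now on.

### C. Generalized Nash Equilibrium and KKT Conditions

A point $z\in\Omega$ is a GNE if each $z_v$ solves the problem of agent $v$ for the given $z_{-v}$. For multipliers $\lambda_v^i\ge0$, $i\in S_v$, define the price vector $y$ and the KKT residual by
$$y_v:=\sum_{i\in S_v}a_v^i\lambda_v^i,\qquad \operatorname{res}:=\|F(z)+y\|+\sum_v\sum_{i\in S_v}\big|\min\{\lambda_v^i,-g^i(z)\}\big| .$$
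The residual vanishes exactly when the KKT conditions of all agents hold. By Assumption 1, each $f_v$ is convex in $z_v$, so every KKT point gives a GNE.

### D. Projected Dynamical System

Trajectories are locally absolutely continuous and satisfy their equations almost everywhere. For locally integrable $\phi$, the scalar equation $\dot\lambda=[\phi]_\lambda^+$ is solved by Skorokhod's formula [18]:
$$\lambda(t)=\max\Big\{\lambda(0)+\int_0^t\phi,\ \max_{0\le s\le t}\int_s^t\phi\Big\}.\tag{2}$$
The right side is Lipschitz in $\int_0^\cdot\phi$ for the uniform norm. Picard iteration therefore gives unique global solutions of the systems below. If $\phi$ is continuous, (2) shows that $\lambda$ has right derivative $[\phi(t)]^+_{\lambda(t)}$ at *every* $t$.

For vectors $\lambda,\lambda'\ge0$, a componentwise check gives
$$(\lambda-\lambda')^\top[\phi]^+_\lambda\le(\lambda-\lambda')^\top\phi,\qquad \phi^\top[\phi]_\lambda^+=\|[\phi]_\lambda^+\|^2.\tag{3}$$

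## III. The Fully Distributed Algorithm with Inexact Information

> **Algorithm 1** (dynamics of agent $v$)
>
> 1. Input: any $z_v(0)$ and any $\lambda_v(0)\ge0$.
> 2. $\dot z_v=-F_v(z)-y_v+d_v(t)$.
> 3. $\dot\lambda_v^i=[\,g^i(z)+e_v^i(t)\,]^+_{\lambda_v^i}$ for $i\in S_v$.

The errors $d$ and $e$ are locally integrable and may depend on the trajectory in any way. The algorithm of [1] is the case $d=0$, $e=0$. We measure the errors, the motion and the initial state by
$$\varepsilon(t):=\|d(t)\|+\max_{v,\,i\in S_v}\frac{|e_v^i(t)|}{\|a^i\|},\qquad \ell(T):=\int_0^T(\|\dot z\|+\|\dot y\|),$$
$$R_0:=\|F(z(0))\|+\|\max\{g(z(0)),0\}\|+\sum_v\sum_{i\in S_v}\|a_v^i\|\lambda_v^i(0).$$

**Definition 2.** The errors have *relative size* $\theta\ge0$ if, for some finite $c_0$,
$$\int_0^T\varepsilon\le c_0+\theta\,\ell(T)\qquad\text{for all }T\ge0.\tag{4}$$

Condition (4) does not presuppose that the errors decay, or that the trajectory is bounded. Section III-C verifies it for delays and for discretization.

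### A. Variation of the Difference Vector

The following estimate replaces the monotonicity used in [1].

**Lemma 2.** *If $\dot\lambda=[\phi]^+_\lambda$ and $\dot\lambda'=[\phi']^+_{\lambda'}$ are scalar, then*
$$\int_0^T|\dot\lambda-\dot\lambda'|\le|\lambda(0)-\lambda'(0)|+2\int_0^T|\phi-\phi'| .$$

*Proof.* Put $D=|\lambda-\lambda'|$. Almost everywhere, $|\dot\lambda-\dot\lambda'|=|\dot D|$, and $\dot D\le|\phi-\phi'|$ by (3). Thus $|\dot D|\le2|\phi-\phi'|-\dot D$. Integrate and use $D(T)\ge0$. ∎

We compare Algorithm 1 with a reference system that has a single multiplier $\lambda\in\mathbb R^p_{\ge0}$:
$$\dot\zeta=-F(\zeta)-A^\top\lambda-w,\qquad\dot\lambda=[g(\zeta)]_\lambda^+ .\tag{5}$$
Its input $w$ is generated by
$$h\dot w=\omega-w,\qquad\omega:=y-A^\top\lambda,\qquad h:=1/(4K^2),$$
and the initial values are $\zeta(0)=z(0)$, $\lambda(0)=0$ and $w(0)=y(0)$. No agent computes this system. In terms of the differences $\Delta_v^i:=\lambda_v^i-\lambda^i$, we have $\omega_v=\sum_{i\in S_v}a_v^i\Delta_v^i$.

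**Lemma 3.** *Let $\mathcal E:=\int_0^\infty\varepsilon<\infty$ and $\eta:=z-\zeta$. Then each $\Delta_v^i$ has finite total variation, and*
$$\int_0^\infty\big(\|\eta\|+\|\dot\eta\|+\|\dot\omega\|+\|\dot w\|+\|\ddot w\|\big)\le C(R_0+\mathcal E).$$

*Proof.* All integrals in this proof are over $[0,T]$. We have $\eta(0)=0$ and
$$\dot\eta=-(F(z)-F(\zeta))-h\dot w+d.\tag{6}$$
Strong monotonicity gives $\delta\int\|\eta\|\le h\int\|\dot w\|+\mathcal E$. From $h\ddot w=\dot\omega-\dot w$ and $\dot w(0)=0$, we get $\int\|\dot w\|\le\int\|\dot\omega\|$ and $h\int\|\ddot w\|\le2\int\|\dot\omega\|$. By Lemma 2,
$$\int|\dot\Delta_v^i|\le\lambda_v^i(0)+2\|a^i\|\Big(\int\|\eta\|+\mathcal E\Big).$$
Multiplying by $\|a_v^i\|$ and summing yields
$$\int\|\dot\omega\|\le R_0+\frac{2\nu h}{\delta}\int\|\dot\omega\|+C\mathcal E .$$
Since $2\nu h/\delta\le1/2$, this bounds $\int\|\dot\omega\|$ uniformly in $T$. The other bounds follow from the preceding inequalities and (6). ∎

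### B. Input-to-Length Stability

In Lemmas 4–7, $x=(\zeta,\lambda)$ solves (5) for a given locally Lipschitz input $w$. Let $\dot x$ be the right derivative, which exists everywhere, and put
$$E(t):=\|\dot\zeta(t)\|^2+\|\dot\lambda(t)\|^2 .$$

**Lemma 4.** *Let $x'$ solve (5) with input $w'$. For all $s\le t$,*
$$\|x(t)-x'(t)\|^2+\delta\int_s^t\|\zeta-\zeta'\|^2\le\|x(s)-x'(s)\|^2+\frac1\delta\int_s^t\|w-w'\|^2,\tag{7}$$
$$E(t)+\delta\int_s^t\|\dot\zeta\|^2\le E(s)+\frac1\delta\int_s^t\|\dot w\|^2,\tag{8}$$
$$\sqrt{E(t)}\le\sqrt{E(s)}+\int_s^t\|\dot w\|.\tag{9}$$

*Proof.* By (3) and the cancellation of the terms containing $A$,
$$\tfrac12\tfrac{d}{dt}\|x-x'\|^2\le-\delta\|\zeta-\zeta'\|^2+\|\zeta-\zeta'\|\,\|w-w'\| .$$
This gives (7), and also $\frac d{dt}\|x-x'\|\le\|w-w'\|$. Apply these two estimates to $x'=x(\cdot+r)$, divide by $r^2$ and $r$ respectively, and let $r\downarrow0$. ∎

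The next lemma transfers an energy bound from one trajectory to a nearby one. It is essential that $E'(0)$ has coefficient exactly one, because the lemma will be applied many times in succession.

**Lemma 5.** *Let $\alpha>0$ and $T\ge1$. Let $x,x'$ solve (5) on $[0,\infty)$ with the same input, where $\|\dot w\|\le\alpha$. If $\|x(0)-x'(0)\|^2\le4K\alpha^2T^3$, then there is $t>0$ with*
$$E(t)+\alpha^2t\le E'(0)+C\alpha^2T .$$

*Proof.* **Step 1: a quiet interval.** If $\int_{jT}^{(j+1)T}\|\dot\zeta'\|^2>2K^2\alpha^2T$, then by (8), $E'$ drops by at least $\alpha^2T$ over that interval. Hence there is a first integer $j\ge0$ for which this inequality fails, and $E'(jT)+\alpha^2jT\le E'(0)$. By (7), $\|x-x'\|$ is nonincreasing. After shifting time by $jT$, we may therefore assume
$$\int_0^T\|\dot\zeta'\|^2\le2K^2\alpha^2T.\tag{10}$$
It now suffices to find $t\in[T/2,T]$ with $E(t)\le E'(0)+C\alpha^2T$.

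Put $M=\alpha^2T^3$ and
$$\xi=\zeta-\zeta'(0),\quad\mu=\lambda-\lambda'(0),\quad g_0=g(\zeta'(0)),\quad(\chi,q)=\dot x'(0).$$
By (10), $\|\zeta'(t)-\zeta'(0)\|^2\le2K^2\alpha^2T^2$ on $[0,T]$. Also $\|\dot\zeta-\dot\zeta'\|\le(L+\|A\|)\|x-x'\|$. Combining these facts with (7) and (10) gives
$$\sup_{[0,T]}\|\xi\|^2+\int_0^T\|\xi\|^2+\int_0^{\min\{T,8/\delta\}}\|\dot\zeta\|^2\le CM.\tag{11}$$

**Step 2: a time-weighted Lyapunov function.** Define
$$\Psi:=\xi^\top\dot\zeta-\mu^\top g_0,\qquad V(t):=t^2E(t)+2t\Psi(t)+\|\mu(t)\|^2 .$$
By (5), $\dot\zeta$ is locally Lipschitz. By (3), $\dot\lambda^\top(A\xi+g_0)=\|\dot\lambda\|^2$. Hence, almost everywhere,
$$\dot\Psi=\|\dot\zeta\|^2-\|\dot\lambda\|^2-\xi^\top\tfrac d{dt}\big(F(\zeta)+w\big)\le-E+2\|\dot\zeta\|^2+\|\xi\|(L\|\dot\zeta\|+\alpha).$$
Next,
$$A^\top\mu=\chi-\dot\zeta-\big(F(\zeta)-F(\zeta'(0))\big)-\big(w(t)-w(0)\big).$$
So (3) and the monotonicity of $F$ give
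$$\mu^\top\dot\lambda\le\mu^\top g_0+\xi^\top A^\top\mu\le-\Psi+\xi^\top\chi+\alpha t\|\xi\| .$$
Finally, multiplying (8) by $2s$ and integrating over $s\in[0,t]$ gives
$$t^2E(t)\le\int_0^t\big(2sE-\delta s^2\|\dot\zeta\|^2+\alpha^2s^2/\delta\big)\,ds .$$
When these three estimates are combined, the terms in $E$ and $\Psi$ under the integral cancel:
$$V(t)\le\|\mu(0)\|^2+\int_0^t\Big((4s-\delta s^2)\|\dot\zeta\|^2+2Ls\|\xi\|\|\dot\zeta\|+4\alpha s\|\xi\|+\frac{\alpha^2s^2}\delta+2\xi^\top\chi\Big)ds .$$
We use the three inequalities
$$2Ls\|\xi\|\|\dot\zeta\|\le\frac\delta2s^2\|\dot\zeta\|^2+\frac{2L^2}\delta\|\xi\|^2,$$
$$4\alpha s\|\xi\|\le2\alpha^2s^2+2\|\xi\|^2,\qquad2\xi^\top\chi\le t\|\chi\|^2+\frac{\|\xi\|^2}t .$$
The remaining coefficient of $\|\dot\zeta\|^2$ is $4s-\delta s^2/2$. It is at most $8/\delta$, and it is nonpositive for $s\ge8/\delta$. Thus (11) yields
$$V(t)\le t^2\|\chi\|^2+CM\qquad\text{for }T/2\le t\le T.\tag{12}$$

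**Step 3: a lower bound on $V$.** Since $q=[g_0]^+_{\lambda'(0)}$, (3) gives $\mu^\top g_0\le\mu^\top q$. Therefore
$$\|\mu\|^2-2t\mu^\top g_0\ge-t^2\|q\|^2.$$
By the mean value theorem for $\|\xi\|^2$, some $t\in[T/2,T]$ satisfies $2\xi^\top\dot\zeta\ge-2\|\xi(T/2)\|^2/T$. At this time, (11) gives
$$V(t)\ge t^2E(t)-t^2\|q\|^2-CM.$$
Compare with (12), use $E'(0)=\|\chi\|^2+\|q\|^2$, and divide by $t^2\ge T^2/4$. ∎

In the next two lemmas, $\dot w$ is locally absolutely continuous, and
$$U(J):=\int_J(\|\dot w\|+\|\ddot w\|).$$
Note that $\|\dot w(t)\|\le U(J)$ whenever $J$ is a unit interval containing $t$.

**Lemma 6.** *For every interval $J=[s,s']$ with $|J|\ge1$,*
$$\int_J\|\dot\zeta\|\le C\sqrt{|J|\,E(s)}+C(1+\log|J|)\,U(J).$$

*Proof.* Take $s=0$. Redefine the input after $s'$ by $\dot w(t)=e^{s'-t}\dot w(s')$. Then $U:=U([0,\infty))\le3U(J)$. We first prove that, for every $\alpha>0$,
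$$\big|\{t\ge0:\|\dot\zeta(t)\|>\alpha\}\big|\le C\Big(\frac{E(0)}{\alpha^2}+\frac U\alpha\Big).\tag{13}$$

**Step 1: truncating the input.** Set $r_0=0$. Let $l_j$ be the first time at or after $r_{j-1}$ at which $\|\dot w\|\ge\alpha$, and stop if there is none. Let $r_j$ be the least $r\ge l_j+1$ such that
$$\int_{l_j}^r\|\dot w\|\le\alpha(r-l_j),$$
and put $T_j=r_j-l_j$. If $T_j>1$, equality holds at $r=r_j$. If $T_j=1$, then $\alpha\le\|\dot w(l_j)\|\le U([l_j,r_j])$. In both cases $\alpha T_j\le U([l_j,r_j])$. So there is a finite number $k$ of these intervals, and
$$\alpha\sum_jT_j\le U.\tag{14}$$

Obtain $\tilde w$ from $w$ by linear interpolation across each $[l_j,r_j]$. Then $\|\dot{\tilde w}\|\le\alpha$ and $\int_0^\infty\|\dot{\tilde w}\|^2\le\alpha U$. On $[l_j,r_j]$ we have $\|w-\tilde w\|\le2\alpha T_j$.

For $0\le j\le k$, let $x^j$ solve (5) from $x(0)$, with input $w$ up to time $r_j$ and $\tilde w$ afterwards. Let $E^j$ be its energy. Then $x^j=x$ up to time $l_{j+1}$, where $l_{k+1}=\infty$. The inputs of $x^j$ and $x^{j-1}$ differ only on $[l_j,r_j]$. So (7) gives $\|x^j-x^{j-1}\|^2\le4K\alpha^2T_j^3$ at all times.

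**Step 2: passing from $x^0$ to $x^k$.** Set $t_0=0$ and, recursively, $s_j=\max\{t_{j-1},r_j\}$. After time $s_j$, both $x^j$ and $x^{j-1}$ have input $\tilde w$. Lemma 5 provides $t_j>s_j$ with
$$E^j(t_j)+\alpha^2(t_j-s_j)\le E^{j-1}(s_j)+C\alpha^2T_j .$$
Put $s_{k+1}=\infty$. On $[t_j,s_{j+1})$ the input of $x^j$ is $\tilde w$, and we apply (8) to it. When all these inequalities are added, the energies telescope. With (14), we obtain
$$\alpha^2\sum_{j=1}^k(t_j-s_j)+\delta\sum_{j=0}^k\int_{t_j}^{s_{j+1}}\|\dot\zeta^j\|^2\le E(0)+C\alpha U.\tag{15}$$
If $j<k$ and $[t_j,s_{j+1})$ is nonempty, then $s_{j+1}=r_{j+1}$. Hence any time outside all the intervals $[l_j,r_j]$ and $[s_j,t_j]$ belongs to some $[t_j,s_{j+1})$ and precedes $l_{j+1}$. At such a time $\dot\zeta=\dot\zeta^j$. Now (13) follows from (14), (15) and Chebyshev's inequality.

**Step 3: integrating over $\alpha$.** By (9), $\|\dot\zeta\|\le\alpha_1:=\sqrt{E(0)}+U$, and we may assume $\alpha_1>0$. Put $\alpha_0:=\sqrt{E(0)/|J|}+U/|J|$, so that $\alpha_0\le\alpha_1\le|J|\alpha_0$. Integrating (13) from $\alpha_0$ to $\alpha_1$ gives
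$$\int_J\|\dot\zeta\|\le\alpha_0|J|+CE(0)/\alpha_0+CU\log|J| ,$$
which implies the claim. ∎

So far, neither feasibility nor $\kappa$ has been used. They determine the length of the intervals on which Lemma 6 is applied.

**Lemma 7.** *If $\lambda(0)=0$ and $U:=U([0,\infty))<\infty$, then $\int_0^\infty\|\dot\lambda\|<\infty$ and*
$$\int_0^\infty\big(\|\dot\zeta\|+\|A^\top\dot\lambda\|\big)\le C\kappa\sqrt{E(0)}+CU\log\kappa .$$

*Proof.* Choose $z^\circ\in\Omega$ and put $\mathbf s=b-Az^\circ\ge0$. At each time, $\dot\lambda=(A(\zeta-z^\circ)-\mathbf s)_I$ for some $I$. Integrating (1) and using $c^\top\lambda(T)\ge0$ gives
$$\int_0^T\|\dot\lambda\|\le\kappa\int_0^T\|A^\top\dot\lambda\|.\tag{16}$$

Let $Z(T):=\int_0^T\|\dot\zeta\|$, and write
$$\dot\lambda(t)=\lambda(t+1)-\lambda(t)-\int_0^1\big(\dot\lambda(t+r)-\dot\lambda(t)\big)\,dr .$$
Since $A^\top\lambda=-\dot\zeta-F(\zeta)-w$,
$$\int_0^T\|A^\top(\lambda(t+1)-\lambda(t))\|\,dt\le(2+L)Z(T+1)+U .$$
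For $0\le r\le1$, Lemma 2 gives
$$\int_0^T|\dot\lambda^i(t+r)-\dot\lambda^i(t)|\,dt\le\lambda^i(r)+2\|a^i\|Z(T+1).$$
Multiply by $\|a^i\|$ and sum over $i$. By (9), $\sum_i\|a^i\|\lambda^i(r)\le\sqrt\nu\,(\sqrt{E(0)}+U)$. We conclude that
$$\int_0^T\|A^\top\dot\lambda\|\le C\big(Z(T+1)+\sqrt{E(0)}+U\big).\tag{17}$$

Let $B\ge2$ and $s_0=0$. For $j\ge1$, choose $s_j\in[2jB,(2j+1)B]$ at which $\sqrt E$ is at most its mean over that interval. Then $B\le s_{j+1}-s_j\le3B$. Summing Lemma 6 over the intervals $[s_j,s_{j+1}]$ with $j<k$ gives
$$Z(s_k)\le C\sqrt{BE(0)}+CU\log B+\frac C{\sqrt B}\int_0^{s_k-1}\sqrt E .$$
By (16) and (17), the last term is at most
$$C_1\kappa B^{-1/2}\big(Z(s_k)+\sqrt{E(0)}+U\big),$$
where $C_1$ is a fixed power of $K$. Choose $B=(2C_1\kappa)^2$, move $Z(s_k)/2$ to the left side, and let $k\to\infty$. This gives the stated bound for $Z(\infty)$. Then (17) and (16) give the remaining claims. ∎

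We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C_*=K^{j_*}$, with $j_*$ absolute, such that every trajectory of Algorithm 1 satisfies*
$$\ell(T)\le C_*\kappa R_0+C_*\log\kappa\int_0^T\varepsilon\qquad\text{for all }T\ge0.\tag{18}$$
*Suppose that the errors have relative size*
$$\theta<\theta_*:=\frac1{C_*\log\kappa}.$$
*Then, from every initialization, $(z,\lambda_1,\dots,\lambda_N)$ has finite length and converges to a KKT point. In particular, $z(t)$ converges to a GNE. Moreover, $\int_0^\infty\operatorname{res}<\infty$.*

*Proof.* First suppose that $\mathcal E=\int_0^\infty\varepsilon<\infty$. The reference system of Section III-A has $\sqrt{E(0)}\le R_0$, and Lemma 3 gives $U\le C(R_0+\mathcal E)$. We have
$$z=\zeta+\eta,\qquad y=A^\top\lambda+\omega,\qquad\lambda_v^i=\lambda^i+\Delta_v^i .$$
Lemmas 3 and 7 therefore give $\ell(\infty)\le C\kappa R_0+C\mathcal E\log\kappa$. They also show that $z$ and all $\lambda_v^i$ have finite total variation.

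For general errors, regard $d$ and $e$ as fixed functions of time and set them to zero after $T$. This does not change the trajectory on $[0,T]$, so (18) follows.

If (4) holds with $\theta<\theta_*$, then (18) gives
$$(1-\theta/\theta_*)\int_0^T\varepsilon\le c_0+\theta C_*\kappa R_0\qquad\text{for all }T.$$
Thus $\mathcal E<\infty$. By the first paragraph, the trajectory has finite length, so it converges. Finally,
$$\|F(z)+y\|\le\|\dot z\|+\|d\|,\qquad|\min\{\lambda_v^i,-g^i(z)\}|\le|\dot\lambda_v^i|+|e_v^i| .$$
The residual is therefore integrable. Being a continuous function of the state, it vanishes at the limit. ∎

**Remark 1.** Theorem 1 contains [1, Thm. 1]. Take zero errors, and define the differences relative to the smallest multiplier of each constraint, as in [1]. Our limit solves the common-multiplier KKT system shifted by the limiting differences $\bar\Delta$. Under the rank assumption of [1], that system has a unique solution. When $\bar\Delta$ lies in the set $\mathcal D_{\rm act}$ of [1], this solution is the point identified there.

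### C. Delays and Constant Step Sizes

Suppose that agent $v$ evaluates $F_v$ and $g^i$ at its own estimate $\hat z^v$ of $z$. This is Algorithm 1 with $d_v=F_v(z)-F_v(\hat z^v)$ and $e_v^i=(a^i)^\top(\hat z^v-z)$, so
$$\varepsilon\le(1+L\sqrt N)\max_v\|\hat z^v-z\|.\tag{19}$$
With a common step size $\gamma>0$, the discrete version is
$$\begin{aligned}z_v[k+1]&=z_v[k]-\gamma\big(F_v(\hat z^v[k])+y_v[k]\big),\\ \lambda_v^i[k+1]&=\max\{0,\ \lambda_v^i[k]+\gamma g^i(\hat z^v[k])\}.\end{aligned}\tag{20}$$

**Corollary 1.** *Let $\tau_*:=\theta_*/(1+L\sqrt N)$. In each of the following cases, the decisions and multipliers converge to a KKT point from every initialization.*

1. *In continuous time, $\hat z^v_u(t)=z_u(t-\tau_{vu}(t))$, with arbitrary measurable delays $0\le\tau_{vu}(t)\le\tau<\tau_*$ and a continuous initial history.*
2. *In (20), each block $\hat z^v_u[k]$ with $k\ge H$ is a value of $z_u$ at most $H$ steps old, and $\gamma(H+1)<\tau_*$.*

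*Proof.* In case 1, $\|\hat z^v(t)-z(t)\|\le\int_{t-\tau}^t\|\dot z\|$ for $t\ge\tau$. By (19) and Fubini's theorem, (4) holds with $\theta=(1+L\sqrt N)\tau$.

In case 2, interpolate on $[k\gamma,(k+1)\gamma]$ by replacing $\gamma$ with $t-k\gamma$ on the right side of (20). The result is a trajectory of Algorithm 1 with
$$d_v=F_v(z(t))-F_v(\hat z^v[k])+y_v(t)-y_v[k],\qquad e_v^i=(a^i)^\top(\hat z^v[k]-z(t)).$$
For $t\ge(H+1)\gamma$, these errors satisfy
$$\varepsilon(t)\le(1+L\sqrt N)\big(\ell(t)-\ell(t-(H+1)\gamma)\big).$$
So (4) holds with $\theta=(1+L\sqrt N)(H+1)\gamma$. Theorem 1 applies in both cases. ∎

**Remark 2.** Case 2 covers packet loss and switching directed networks. Suppose that the links that work during any $B$ consecutive steps form a strongly connected graph. If agents forward the newest time-stamped decisions they know, one can take $H=NB$. No multiplier is transmitted. By Lemma 1, for rational $A$ one can take $1/\tau_*$ polynomial in $K$, $N$ and the bit size of $A$, however close its rows are to being dependent.

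## IV. Examples

The first example shows that small or vanishing errors are not enough. Take two scalar agents with $F(z)=(z_1,\ z_1+z_2-1)$ and $g(z)=z_1+z_2$. Let $\phi\ge0$ be locally integrable, and put $\Phi(t)=\int_0^t\phi$. Then
$$z=(-\Phi,\Phi),\qquad\lambda_1=\Phi,\qquad\lambda_2=1$$
is a trajectory of Algorithm 1 with $d=(-\phi,\phi)$ and $e=(\phi,0)$. Here $\varepsilon\le3\phi$. Hence every nonintegrable bound on the errors permits an unbounded trajectory.

The second example shows that the exponent of the logarithm cannot be lowered.

**Theorem 2.** *For each $\epsilon\in(0,1)$, there is a sequence of two-agent quadratic games with $\operatorname{rank}A=p$, bounded $K$, and $\kappa=1/\sigma_{\min}(A)\to\infty$, with the following property. Each game has a trajectory whose errors have relative size $(\log\kappa)^{-1+\epsilon}$ and along which $z(t)$ does not converge.*

*Proof.* Fix $\beta=(1-\epsilon)/2$ and a large integer $m$. Constants in $O(\cdot)$ depend only on $\beta$.

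**Step 1: a matrix.** Define $G\in\mathbb R^{m\times m}$ by
$$G_{jl}=\frac{\sin\pi\beta}{\pi(\beta+l-j)}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\beta(\vartheta-\pi)}e^{\mathrm i(l-j)\vartheta}\,d\vartheta .$$
The symbol $e^{\mathrm i\beta(\vartheta-\pi)}$ has modulus one and real part at least $\delta:=\cos\pi\beta>0$. By Parseval's identity, $\|G\|\le1$ and $X^\top GX\ge\delta\|X\|^2$.

Let $G_k$ be the leading $k\times k$ block of $G$, and expand
$$\prod_{j=1}^k\frac{j-t}{\beta+j-t}=1-\sum_{l=1}^k\frac{c_l}{\beta+l-t}.$$
Setting $t=1,\dots,k$ shows that $G_k^{-1}\mathbf 1=\pi c/\sin\pi\beta$. The residue at $t=\beta+k$ gives $c_k=\beta\prod_{j<k}(1+\beta/j)$. Since $1+\beta/j\ge(1+1/j)^\beta$, we have $c_k\ge\beta k^\beta$. Therefore
$$(G_k^{-1}\mathbf 1)_k\ge k^\beta.\tag{21}$$

**Step 2: the game.** For $z_1,z_2\in\mathbb R^m$, put $X=(z_1+z_2)/\sqrt2$ and $Y=(z_1-z_2)/\sqrt2$. Let $o=\mathbf 1/\sqrt m$, $\sigma_j=m^{j-m-1}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Constraint $0$ is $o^\top Y\le0$, and constraint $j$ is $\sigma_jX_j\le0$ for $1\le j\le m$. The rows of $A$ are orthogonal, $\kappa=m^m$, and $\nu\le3$.

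With $G_\pm=(G\pm G^\top)/2$ and a constant $\Lambda>0$, let
$$F(z)=\begin{bmatrix}G_+&G_-\\G_-&G_+\end{bmatrix}z-\Lambda A^\top\mathbf 1 .$$
The diagonal blocks are symmetric, so $F$ is the pseudo-gradient of a quadratic game. In the coordinates $(X,Y)$, its linear part is $\operatorname{diag}(G,G^\top)$. Thus $K$ is bounded independently of $m$ and $\Lambda$.

Start from $z=0$ with all multipliers equal to $\Lambda$. Let the only errors be $e_1^0=-e_2^0=\dot\Phi$, where $\Phi(0)=0$. Then $\varepsilon=|\dot\Phi|$. While the multipliers are positive, the solution has
$$Y=0,\qquad\lambda_1^0=\Lambda+\Phi,\qquad\lambda_2^0=\Lambda-\Phi,\qquad\lambda_1^j=\lambda_2^j=\Lambda+\mu_j,$$
where
$$\dot X=-GX-\Sigma\mu-\Phi\,o,\qquad\dot\mu=\Sigma X.\tag{22}$$
LaSalle's principle, applied to $\|X\|^2+\|\mu\|^2$, shows that the matrix of (22) is Hurwitz. For any fixed bounded $\Phi$, a large $\Lambda$ therefore keeps all multipliers positive forever.

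**Step 3: a long step response.** Let $X^\circ$ be the response of (22) to $\Phi\equiv1$ from the zero state. The Laplace transform of $-\dot X^\circ$ is
$$W(s)=(sI+G+\Sigma^2/s)^{-1}o .$$
Since $\int_0^\infty te^{-st}\,ds=1$ for $t>0$, we have $\int_0^\infty\|dW/ds\|\,ds\le\int_0^\infty\|\dot X^\circ\|$.

For $0\le k\le m$, let $s_k=m^{2(k-m)-1}\le1/m$. The ratio $\sigma_j^2/s_k$ is at most $1/m$ for $j\le k$ and at least $m$ for $j>k$. Taking the inner product of the equation for $W=W(s_k)$ with $W$ gives
$$\delta\|W\|^2+m\sum_{j>k}W_j^2\le\|W\| .$$
So $\|W\|\le1/\delta$, and the last $m-k$ entries of $W$ have norm $O(m^{-1/2})$. The first $k$ equations then show that $(W_1,\dots,W_k)$ is within $O(m^{-1/2})$ of $m^{-1/2}G_k^{-1}\mathbf 1$. Compare the $k$-th entries of $W(s_k)$ and $W(s_{k-1})$ and use (21). For large $m$, this gives
$$\int_0^\infty\|\dot X^\circ\|\ge\sum_{k=1}^m\frac{k^\beta-O(1)}{\sqrt m}\ge\tfrac12m^{1/2+\beta}.$$

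**Step 4: repetition.** Replace the step by a linear ramp from $0$ to $1$. If the ramp is short enough, its response $X^1$ has length at least $\frac13m^{1/2+\beta}$, by continuity of translation in $L^1$. Both $X^1$ and $\dot X^1$ decay exponentially, because $X=0$ at the equilibrium of (22) for constant $\Phi$.

Now let $\Phi$ ramp alternately up and down at the times $0,P,2P,\dots$. Then
$$X(t)=\sum_{0\le j\le t/P}(-1)^jX^1(t-jP).$$
For large $P$, the earlier terms are uniformly small on each interval $[jP,(j+1)P]$, both in value and in length. Consequently $X$ does not converge, and each such interval adds at least $\frac14m^{1/2+\beta}$ to $\ell$. Each adds exactly $1$ to $\int\varepsilon$. Thus (4) holds with $c_0=1$ and $\theta=4m^{-1+\epsilon/2}$. For large $m$, this is less than $(m\log m)^{-1+\epsilon}=(\log\kappa)^{-1+\epsilon}$. ∎

## V. Conclusion

Primal–dual dynamics with private multipliers converge in every strongly monotone Lipschitz game with feasible linear constraints. They tolerate relative errors of order $1/\log\kappa$, and the exponent of this logarithm is optimal. The lower bound concerns the general errors of Definition 2, and we do not know whether the margin for pure delays must depend on $\kappa$. Corollary 1 allows asynchronous communication but assumes a common update rate. We have not optimized the power of $K$ in the constants.
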